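# What Outlier-Robust Optimal Transport Can Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport with a truncated cost (ROBOT) detects outliers by transporting a contaminated sample to a clean one and discarding what is too expensive to move. The cost is a free choice and may be built from any feature extractor. We determine what the best choice achieves. For two samples of size $n$, every cost is essentially dominated by a *histogram* test, simultaneously for all outlier distributions. This equivalence gives the exact optimal power against Gaussian outliers, and identifies the detection threshold of every finite-alphabet product model with its strong data processing constant. Under Huber contamination of a high-dimensional Gaussian, the smallest worst-case bias that any cost leaves in the data is $(1+o(1))\,\epsilon\sqrt{d\log(1/\epsilon)/\log n}$, and the cosine cost attains it. Weakly correlated outliers remain undetectable without exponentially many observations, however large the clean sample is.

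## 1 Introduction

Optimal transport (OT) compares two distributions through the cheapest way of moving one onto the other. All mass has to move, so a few outliers can dominate the result. Mukherjee, Guha, Solomon, Sun and Yurochkin (2021) allowed mass to be modified at a total variation penalty, and showed that this amounts to truncating the cost:
$$
\mathrm{ROBOT}(\mu,\nu)=\min_{\Pi\text{ a coupling of }\mu,\nu}\ \mathbb E_{(X,Y)\sim\Pi}\big[\min\{c(X,Y),2\lambda\}\big].\tag{1}
$$
They used (1) to clean data. A sample collected in the wild is transported to a curated reference sample, and points that travel at the truncated cost are removed. This outperformed standard outlier detectors on MNIST. They noted that the method can be combined with any feature extractor, and left its detection guarantees open.

The method has a capability that scoring points one at a time lacks. Outliers compete for reference points, so it can remove a group of points each of which looks normal. High-dimensional robust statistics depends on removing such groups. A fraction $\epsilon$ of individually typical points can move a Gaussian sample mean by $\epsilon\sqrt d$, and spectral filters reduce this to $O(\epsilon\sqrt{\log(1/\epsilon)})$ with polynomially many observations (Diakonikolas et al., 2016).

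Can transport do the same with a good enough cost? The usual curse of dimensionality concerns a given metric and does not answer this. We answer it for all costs at once.

Our contributions are:

- We show that, for equal sample sizes, transport detectors are equivalent to histogram detectors. Nothing is assumed about the cost, the clean distribution or the outlier distribution (Theorem 3.1).
- We find the optimal power over all costs in the Gaussian model, and the sharp detection threshold in all finite-alphabet product models (Theorems 4.1 and 4.2).
- We find the minimax bias of the cleaned sample, including its constant, and an explicit optimal cost (Theorem 4.3).
- We prove an exponential sample size lower bound for reference samples of any size (Theorem 4.4).

## 2 Problem Formulation

### 2.1 Transport detectors

The *wild sample* $X_1,\dots,X_n$ consists of $n-k$ inliers drawn from $P$ and $k\ge1$ outliers drawn from $Q$, all independent. We write $\epsilon=k/n$.

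A *detector* consists of a reference measure $\nu=\sum_{j\le m}\nu_j\delta_{Y_j}$, a measurable real cost $c$ and a truncation level $\lambda$. These may be random and may depend on $P$ and on each other, but they are independent of the wild sample. In particular, $c$ may be trained on clean data. To allow randomization, every point carries an independent uniform mark on which $c$ may depend.

Put $w_{ij}=2\lambda-c(X_i,Y_j)$ and $b_j=n\nu_j$. We have $\min\{c,2\lambda\}=2\lambda-w_+$, and every partial plan extends to a coupling. Hence the mass that (1) retains solves the following problem.

**Formulation 1 (transport detector):**
$$
\max_{\pi\ge0}\ \sum_{i,j}\pi_{ij}w_{ij}\quad\text{subject to}\quad \sum_j\pi_{ij}\le1,\qquad\sum_i\pi_{ij}\le b_j.\tag{2}
$$

Ties are broken at random: among the maximizers we maximize $\sum\pi_{ij}\xi_{ij}$, with independent standard normal $\xi_{ij}$. Point $i$ retains mass $r_i=\sum_j\pi_{ij}$, and mass $1-r_i$ is removed.

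The *level* $\alpha$ is $\mathbb E[1-r_i]$ when all $n$ points are drawn from $P$. The *power* $\mathrm{Pow}(Q,k)$ is $\mathbb E[1-r_i]$ for an outlier $i$.

A *matching detector* has $m=n$ and $b_j=1$, as in the MNIST experiment of Mukherjee et al. Its plan is a matching, so each point is either retained or removed.

**Related work.** Problem (2) is optimal partial transport (Caffarelli and McCann, 2010). Nietert et al. (2022, 2023) prove minimax guarantees for robust estimation in Wasserstein distance, and exact recovery under separation assumptions. Ma et al. (2023) prove concentration and consistency results for ROBOT. Xu et al. (2026) analyze a Wasserstein sample selection rule under a structured contamination model. All these results concern a given ground metric. Fatras (2022) exhibits outliers that robust OT retains, and corrects the cost with a classifier trained on both samples. We know of no earlier bound valid for all costs.

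Several of our tools come from elsewhere. Lemma A.1 is the classical substitutes property of transportation problems (Shapley, 1962; Gale and Politof, 1981). Our use of exchangeable extra points is in the spirit of sampling lemmas for linear programs (Gärtner and Welzl, 2001). Limiting a hash function through noise stability is the method of Motwani et al. (2007) and O'Donnell et al. (2014). Gaussian and coordinate-sampling hashes are standard in nearest neighbor search (Indyk and Motwani, 1998; Andoni and Razenshteyn, 2015). The main new step is the reduction of an arbitrary transport problem to a hash function.

### 2.2 Histogram detectors

Let $Y_1,\dots,Y_n$ be an independent sample from $P$. Let $h$ be a random map from marked points to bins $\{0,1,\dots,N\}$, independent of both samples.

**Formulation 2 (histogram detector):** Remove all wild points in bin $0$. In every other bin, remove wild points at random until they no longer outnumber the reference points.

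This is a matching detector. Take $c=0$ for pairs in the same nonzero bin, $c=1$ otherwise, and $2\lambda=1/2$.

On clean data, a bin of $P$-mass $p$ has expected overflow at most $\frac12\sqrt{2np}$. By Cauchy–Schwarz, the level therefore satisfies
$$
\alpha\le\Pr\big(h(Y_1)=0\big)+\sqrt{N/(2n)}.\tag{3}
$$

## 3 Equivalence of transport and histogram detectors

Formulation 2 uses no geometry beyond a partition. Our main theorem says that this loses almost nothing.

**Theorem 3.1.** *Let $P$ be arbitrary and $n^{-1/2}\le\delta<1$. For every matching detector of level $\alpha$, there is a histogram detector with $N=\lceil\delta^2n\rceil$ and level at most $\alpha+3\delta$ such that*
$$
\mathrm{Pow}_{\rm hist}(Q,k')\ \ge\ \mathrm{Pow}(Q,k)-2\delta
$$
*for every distribution $Q$ and all $k,k'$ with $2\delta^{-6}k\le k'\le n$.*

The histogram does not depend on $Q$ or $k$. We outline the argument here and give the full proof in Appendix A.

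### 3.1 Proof sketch

Adding one point to a matching problem can reroute all the others. The outliers therefore interact through long chains, which an arbitrary cost could conceivably exploit.

We avoid following these chains. Add about $\delta n$ extra clean points to the inliers, and hash a new point to the reference point that it would receive in this enlarged problem. An exchange argument shows that $k$ outliers can deprive at most $k$ of the extra points of their place. Crucially, this stays true when each extra point is replaced by *any other point with the same hash value*.

We replace them by draws from $Q$. It follows that the bins in which the outliers cause additional removals have total $P$-mass at most $\epsilon/\delta$, in an averaged sense. These removals matter only if $Q$ is concentrated on such bins, and a histogram sees that concentration.

### 3.2 Going from Formulation 1 to Formulation 2

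**Algorithm 1: Generating a histogram from a matching detector**

1. Draw a clean sample $S$ of size $n+\lfloor\delta n\rfloor-1$.
2. For a point $x$, solve (2) with rows $S\cup\{x\}$. Let $h(x)$ be the index matched to $x$, or $0$ if $x$ is removed.
3. Merge every bin of $P$-mass below $\delta/n$ into bin $0$.
4. Assign the remaining nonzero bins independently and uniformly to $N$ new bins.

Let $p_j$ and $q_j$ be the masses of bin $j$ under $P$ and $Q$ after step 3. We will prove
$$
\mathbb E\,p_0\le\alpha+2\delta,\qquad
\mathrm{Pow}(Q,k)\le\mathbb E\Big[q_0+\sum_{j\in H}q_j\Big]+\delta,\qquad
H=\{j\ge1:\epsilon q_j>\delta^2p_j\}.\tag{4}
$$
The term $q_0$ accounts for points that look abnormal on their own. The sum accounts for bins that the outliers crowd.

## 4 Sharp limits in high dimension

Throughout this section $n\to\infty$ and $\epsilon\to0$, except in the nonasymptotic Theorem 4.4. We write
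$$
\beta=\frac{\log(1/\epsilon)}{\log n},\qquad\text{so that } k=n^{1-\beta}.
$$

### 4.1 Outlier detection

Let $(U,X)$ be a random pair with $X\sim P$, and let $Q_u$ be the law of $X$ given $U=u$. Draw $U$ once, independently of the detector and the inliers, and draw the outliers from $Q_U$. The *average power* is $\mathbb E\,\mathrm{Pow}(Q_U,k)$.

Each outlier has marginal law $P$. Any method that scores points one at a time, after training on clean data, thus has average power equal to its level.

The *Gaussian model* has $P=\mathcal N(0,I_d)$, $U\sim P$ and $Q_u=\mathcal N(\sqrt\rho\,u,(1-\rho)I_d)$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.1.** *In the Gaussian model, let $\rho=\rho_n$ be bounded away from $1$, and put*
$$
\Delta=\frac{\sqrt{2\rho\log n}-\sqrt{2\log(1/\epsilon)}}{\sqrt{1-\rho}}.
$$

*(a) Uniformly over $d$ and over matching detectors, a detector of level $\alpha$ has average power at most $\alpha+(1-\alpha)\Phi(\Delta)+o(1)$.*

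*(b) If $\log^2n=o(d)$, then for every fixed $\alpha\in(0,1)$ a histogram detector of level at most $\alpha$ attains this bound up to $o(1)$.*

The threshold is therefore $\rho=\beta$. Above it transport beats every pointwise method, and below it no cost does. The proof is in Appendix B.

The threshold has an information-theoretic meaning. Let $(U,X)$ consist of $d$ independent copies of a fixed pair on finite alphabets, whose marginals $P_U,P_X$ have full support. Its strong data processing constant is
$$
\eta=\sup_{r\ne P_X}\frac{\mathrm{KL}(r_U\|P_U)}{\mathrm{KL}(r\|P_X)},\qquad r_U=\sum_x r(x)P_{U|X=x}.
$$

**Theorem 4.2.** *In this product model, let $\beta\to\beta_0\in(0,1]$.*

*(a) If $\eta<\beta_0$, every matching detector of level $\alpha$ has average power at most $\alpha+o(1)$.*

*(b) If $\eta>\beta_0$ and $\log n=o(d)$, there are histogram detectors with level tending to $0$ and average power tending to $1$.*

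See Appendix C for the proof.

### 4.2 The mean of the cleaned sample

Now let $P=\mathcal N(0,I_d)$ and let $Q$ be arbitrary. We measure the contamination that survives by the norm of $\bar X_{\rm ret}$, the mean of the retained points.

Write $\hat x=x/|x|$. The *cosine detector* uses $n$ reference points drawn from $P$ and the cost $|\hat x-\hat y|^2$. It gives cost $4$ to every $x$ outside $\{0<|x|\le\sqrt d+d^{1/4}\}$.

**Theorem 4.3.** *Suppose $\log n=o(d)$ and $n\epsilon^2\beta\to\infty$.*

*(a) For a suitable $\lambda$, the cosine detector has level $o(1)$, and for every sequence of outlier distributions $Q$,*
$$
|\bar X_{\rm ret}|\le(1+o_P(1))\,\epsilon\sqrt{\frac{d\log(1/\epsilon)}{\log n}}.
$$
*In the Gaussian model its average power tends to $1$ whenever $\liminf\rho/\beta>1$.*

*(b) For every sequence of matching detectors of level $o(1)$, there are Gaussian distributions $Q$ for which*
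$$
|\bar X_{\rm ret}|\ge(1-o_P(1))\,\epsilon\sqrt{\frac{d\log(1/\epsilon)}{\log n}}.
$$

The condition $n\epsilon^2\beta\to\infty$ says that this bias exceeds the sampling error $\sqrt{d/n}$. The best cost misses the guarantee of spectral filtering by the factor $\sqrt{d/\log n}$. The proof is in Appendix D.

### 4.3 Larger reference samples

More clean data does not remove the exponential requirement.

**Theorem 4.4.** *In the setting of Section 4.1, suppose $I(U;Z)\le\eta\,I(X;Z)$ for every finite-valued $Z$ such that $U-X-Z$ is a Markov chain. For $k\le n/2$, every detector of level $\alpha$, with any $m$ and any weights $\nu_j$, has average power at most*
$$
\alpha+C(\eta\log n)^{1/3}+\frac{C}{\log(1/\epsilon)},
$$
*where $C$ is an absolute constant.*

The proof is in Appendix E. The hypothesis holds in product models with the constant $\eta$ above (Anantharam et al., 2013). It holds in the Gaussian model with $\eta=\rho$, because the Ornstein–Uhlenbeck kernel of correlation $\sqrt\rho$ contracts relative entropy to the standard Gaussian by the factor $\rho$ (Gross, 1975).

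**Example.** Take $\rho=d^{-1/2}$ and $\epsilon=1/d$. The outliers lie about $d^{1/4}$ standard deviations from the origin in the direction of $U$. With $n=d^3$ observations, the sample mean has signal of norm about $d^{-3/4}$ and noise of norm about $d^{-1}$, so it reveals this direction. Yet every transport detector has average power at most $\alpha+o(1)$ as long as $\log n=o(\sqrt d)$.

## 5 Summary and discussion

Robust transport removes points that look abnormal and points that crowd a bin of a partition. For equal sample sizes, no cost does substantially more. Crowding is enough to beat all pointwise detectors, but it does not give dimension-free robustness with subexponential samples. Costs fitted to the wild sample, as in Fatras (2022), fall outside these bounds, which gives a reason to use them.

Our exact constants concern equal sample sizes. For general reference measures, the lower bound on $\log n$ in Theorem 4.4 is smaller than the threshold in Theorem 4.1 by a factor of order $\log(1/\epsilon)$. We have studied the points that unregularized ROBOT removes. We make no claim about entropic regularization, or about minimizers of the ROBOT loss over a parametric model.

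## Appendix A. Proof of Theorem 3.1

### A.1 Two deterministic lemmas

We call wild points *rows* and reference points *columns*. A row includes its mark and its tie-breaking vector. The *value* of a matrix $\pi$ is the pair $(\langle\pi,w\rangle,\langle\pi,\xi\rangle)$, ordered lexicographically. Almost surely no nonempty signed sum of distinct $\xi_{ij}$ vanishes, and we assume this.

In this subsection and the next, the column caps $b_j$ are arbitrary. We also allow general row caps (by default $1$) and caps on single entries (by default $\infty$). Adding a row means raising its cap from $0$ to $1$.

**Lemma A.1.** *The optimal plan is unique, and the following hold.*

1. *Raising the cap of row $z$ by $t$ increases $r_z$ by some $t'\in[0,t]$. No other row gains mass, and the other rows lose at most $t'$ in total.*
2. *Raising entry caps in row $z$ does not decrease $r_z$.*
3. *Changing a column cap by $t$ changes $(r_i)_i$ by at most $t$ in $\ell^1$.*

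For a set of rows $S$, let $B(x\mid S)\in\mathbb R_+^m$ be the row of $x$ in the optimal plan for $S\cup\{x\}$. For such a vector, $|B|$ denotes its total mass.

**Lemma A.2 (exchange).** *Let $T,G,O$ be disjoint sets of rows, and let $B_g$ be the row of $g\in G$ in the optimal plan for $T\cup G$. For each $g$, let $g^*$ be any row with $B(g^*\mid T\cup(G\setminus\{g\}))=B_g$. Then*
$$
\sum_{g\in G}\big(|B_g|-|B(g^*\mid T\cup O)|\big)_+\le|O|.
$$

Both lemmas are proved in Appendix F.

### A.2 Reduction to a hash function

Let $K=\lfloor\delta n\rfloor$, and let $S$ be a clean sample of size $n+K-1$. Let $\mathcal F$ be the $\sigma$-field generated by $S$ and the detector. Put $h(x)=B(x\mid S)$.

Given $\mathcal F$, this map has finite range, because the optimal plan is a vertex of a fixed polytope. Let $p_B$ and $q_B$ be the conditional probabilities that $h(X)=B$ for a fresh row $X$ drawn from $P$ and from $Q$.

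**Proposition A.3.** *For any detector of level $\alpha$, we have $\mathbb E\sum_Bp_B(1-|B|)\le\alpha+\delta$. For every $Q$ and $k$ there are $\mathcal F$-measurable numbers $\ell_B\in[0,|B|]$ such that*
$$
\mathrm{Pow}(Q,k)\le\mathbb E\sum_Bq_B\,(1-|B|+\ell_B),\qquad
\mathbb E\sum_Bp_B\ell_B\le\epsilon/\delta.\tag{5}
$$

*Proof.* By Lemma A.1, adding rows does not decrease the total retained mass. The expected mass removed from $n+K$ clean rows is therefore at most $\alpha n+K$. Exchangeability gives the first claim.

Let $T$ be the first $n-k$ rows of $S$. Let $O$ consist of $k-1$ fresh rows from $Q$, and let $X$ be one more. Define
$$
\ell_B(O)=\mathbb E\Big[\big(|B|-|B(X\mid T\cup O)|\big)_+\ \Big|\ h(X)=B,\ \mathcal F,\ O\Big],
$$
with $\ell_B(O)=0$ if $q_B=0$. Put $\ell_B=\mathbb E[\ell_B(O)\mid\mathcal F]$. Since $\mathrm{Pow}(Q,k)=\mathbb E[1-|B(X\mid T\cup O)|]$, the first inequality in (5) follows.

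For the second, add one more clean row to $S$, and let $G$ be the $K+k$ rows outside $T$. For $g\in G$, define $h^g$ and $\ell^g$ as above, with $T\cup(G\setminus\{g\})$ in place of $S$. Then $B_g=h^g(g)$.

Given all these variables, draw the rows $g^*$ independently from $Q$ conditioned on $h^g(g^*)=B_g$. If that event has probability zero, take $g^*=g$. The newly drawn tie-breaking vectors have absolutely continuous conditional laws, so Lemma A.2 applies almost surely. Averaging its conclusion over the $g^*$ gives
$$
\sum_{g\in G}\ell^g_{B_g}(O)\le k-1.
$$
By exchangeability, every summand has expectation $\mathbb E\sum_Bp_B\ell_B$. Finally, $|G|=K+k\ge\delta n$. ∎

### A.3 Completing the proof

For a matching detector, $B$ is zero or a coordinate vector, so $h$ is the map in step 2 of Algorithm 1. Step 3 adds at most $\delta$ to $p_0$. For nonzero bins outside $H$ we have $q_j\le\delta^2p_j/\epsilon$, so (5) gives
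$$
\mathbb E\sum_{j\notin H\cup\{0\}}q_j\ell_j\le\delta .
$$
This proves (4).

Now perform step 4 and run the histogram detector with a fresh reference sample. The tie-breaking vector used to evaluate $h(x)$ is encoded in the mark of $x$. Since $N\le2\delta^2n$, (3) bounds the level by $\alpha+3\delta$.

Outliers in bin $0$ are removed. Retained outliers whose old bin lies in $H$ are matched to distinct reference points, each in a new bin that contains a member of $H$. Given $\mathcal F$, the expected number of such reference points is at most
$$
n\sum_{j\in H}\Big(p_j+\frac1N\Big)\le2\delta^{-3}n\sum_{j\in H}p_j\le2\delta^{-5}k.
$$
Here we used $p_j\ge\delta/n$ and $\sum_Hp_j\le\epsilon/\delta^2$. With $k'$ outliers, the power is therefore at least $\mathbb E[q_0+\sum_Hq_j]-2\delta^{-5}k/k'$. Together with (4), this proves the theorem. ∎

## Appendix B. Proof of Theorem 4.1

**Upper bound.** Fix $\delta$ and condition on $\mathcal F$. Let $f_j(x)$ be the probability, over the mark and tie-breaking vector, that $x$ falls in bin $j$ after step 3. Then $\mathbb Ef_j(X)=p_j$ and $q_j(u)=\mathbb E[f_j(X)\mid U=u]$.

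Put $D_j=\{u:\epsilon q_j(u)>\delta^2p_j\}$. Markov's inequality gives $\Pr(U\in D_j)\le\epsilon/\delta^2$. By (4), the average power is at most
$$
\mathbb E\Big[p_0+\sum_{j\ge1}\mathbb E\big[f_j(X)\mathbf 1_{D_j}(U)\mid\mathcal F\big]\Big]+\delta.\tag{6}
$$
This holds for any pair $(U,X)$.

Write $z(a)=\Phi^{-1}(1-a)$. Borell's theorem (Borell, 1985; see Mossel and Neeman, 2015) states that, for our Gaussian pair and any $f,g:\mathbb R^d\to[0,1]$ with means $a,b$,
$$
\mathbb E f(X)g(U)\le\Pr\big(X^{(1)}\ge z(a),\ U^{(1)}\ge z(b)\big).
$$
Superscripts denote first coordinates.

We have $U^{(1)}=\sqrt\rho X^{(1)}+\sqrt{1-\rho}\,W$, with $W$ standard normal and independent of $X$. So $\Pr(U^{(1)}\ge s\mid X^{(1)}\ge t)$ is nondecreasing in $t$. Since $p_j\ge\delta/n$, the $j$th summand of (6) is at most $p_j\varphi$, where
$$
\varphi=\Pr\big(U^{(1)}\ge z(\epsilon/\delta^2)\ \big|\ X^{(1)}\ge z(\delta/n)\big).
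$$

Under this conditioning $X^{(1)}=\sqrt{2\log n}+o_P(1)$. Also $z(\epsilon/\delta^2)=\sqrt{2\log(1/\epsilon)}+o(1)$. Thus $\varphi=\Phi(\Delta)+o(1)$, and (6) is at most $\alpha+(1-\alpha)\varphi+3\delta$. Let $\delta\to0$ to obtain (a).

**Attainment.** Fix $\delta\in(0,\alpha)$. Draw $N=\lceil\delta^2n\rceil$ independent standard Gaussian vectors $Z_b$, and let $b(x)=\arg\max_b\langle x,Z_b\rangle$. Send a point to bin $0$ with probability $\alpha-\delta$, and otherwise to bin $b(x)$. By (3), the level is at most $\alpha$.

Put $g(x)=\langle Z_{b(x)},\hat U\rangle$. Given $x$ and $U$, it has the law of
$$
MA+\sqrt{1-A^2}\,W,\qquad A=\langle\hat x,\hat U\rangle,
$$
where $M$ is the maximum of $N$ standard normals and $W$ is an independent standard normal. Set $s=\sqrt{2\log(1/\epsilon)}+\delta$.

For an outlier $X$, we have $A=\sqrt\rho+O_P(d^{-1/2})$ and $M=\sqrt{2\log n}+o_P(1)$. Hence
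$$
\Pr(g(X)>s)=\Phi\big(\Delta-\delta/\sqrt{1-\rho}\big)+o(1).
$$

For a reference point $Y$, the variable $A$ is a coordinate of a uniform unit vector, so $\mathbb Ee^{tA}\le e^{t^2/(2d)}$. Also $\Pr(M^2>6\log n)\le n^{-2}$. Chernoff's bound and $\log^2n=o(d)$ give
$$
\Pr(g(Y)>s)\le\exp\Big(-\frac{s^2}{2(1+6\log n/d)}\Big)+n^{-2}=o(\epsilon).
$$

So the bins with $g>s$ contain $o(k)$ reference points in expectation, and they retain at most that many outliers. The average power is at least
$$
\alpha-\delta+(1-\alpha+\delta)\Pr(g(X)>s)-o(1).
$$
Letting $\delta\to0$ slowly proves (b). ∎

## Appendix C. Proof of Theorem 4.2

**Upper bound.** Choose $\eta'\in(\eta,\beta_0)$. By Ahlswede and Gács (1976), there is $p>1/\eta'$ such that
$$
\|\mathbb E[g(U)\mid X]\|_p\le\|g(U)\|_{\eta'p}\quad\text{for all }g\text{ and all }d;
$$
see also Anantharam et al. (2013, Theorems 1 and 3). By Hölder's inequality, the sum in (6) is at most
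$$
\sum_{j\ge1}p_j^{1-1/p}(\epsilon/\delta^2)^{1/(\eta'p)}\le\big(\epsilon n^{\eta'}/\delta^2\big)^{1/(\eta'p)}\to0.
$$
Let $\delta\to0$ to obtain (a).

**Attainment.** Choose $r\neq P_X$ and $\beta'>\beta_0$ with $\mathrm{KL}(r_U\|P_U)>\beta'D$, where $D=\mathrm{KL}(r\|P_X)$. Let $\mathcal V$ be a neighborhood of $r_U$ on which this inequality persists. Choose $\theta\in(\beta_0/\beta',1)$, and put
$$
L=\lfloor\theta\log n/D\rfloor,\qquad N=\lceil n^{(1+\theta)/2}\rceil .
$$
Let $r_L\to r$ be types, that is, empirical distributions of words of length $L$.

Draw lists $I_1,\dots,I_N$ independently and uniformly from $\{1,\dots,d\}^L$. Let $h(x)$ be the first $b$ such that $x$ has type $r_L$ along $I_b$, or $0$ if there is none.

Let $x$ be an outlier or a reference point. Since $\log n=o(d)$, Hoeffding's inequality shows that the joint type of $(x,U)$ is within $o(1)$ of its expectation, except with probability $o(1/n)$. We work on this event. Each list then succeeds with probability $e^{-L(D+o(1))}=n^{-\theta+o(1)}$. So $\Pr(h(x)=0)\to0$, and the level tends to $0$ by (3).

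Given $x$, $U$ and $h(x)\ne0$, the list $I_{h(x)}$ is uniform among the successful lists. Condition also on the symbols of $x$ along it. The symbols of $U$ along it are then independent, and their laws are the empirical conditional distributions of $U$ given $x$.

- For an outlier, these laws converge to $P_{U|X}$. So the type of $U$ along $I_{h(x)}$ lies in $\mathcal V$ with probability $1-o(1)$.
- For a reference point, these laws are $(1+o(1))P_U$. By the method of types, the same event has probability at most $e^{-L(\beta'D-o(1))}=n^{-\theta\beta'+o(1)}=o(\epsilon)$.

Thus the bins along whose lists $U$ has type in $\mathcal V$ contain all but $o(k)$ outliers and only $o(k)$ reference points, in expectation. This proves (b). ∎

## Appendix D. Proof of Theorem 4.3

The target bias is $k\sqrt{\beta d}/n$. Let $v$ be the sum of the inliers that are retained when (2) is solved with the inliers alone. By Lemma A.1, adding the outliers deletes at most $k$ terms from this sum and adds no other inlier.

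There are at most $(e/\epsilon)^k$ sets $J$ of at most $k$ inliers. Gaussian concentration and a union bound give, with probability $1-o(1)$,
$$
\max_J\Big|\sum_{i\in J}X_i\Big|\le\sqrt{kd}+2k\sqrt{\log(e/\epsilon)}=o(k\sqrt{\beta d}).
$$
The last step uses $k\beta\to\infty$ and $\log n=o(d)$. For every matching detector we therefore have
$$
\sum_{\text{retained}}X_i=v+\sum_{\text{retained outliers}}X_i+o_P(k\sqrt{\beta d}).\tag{7}
$$

### D.1 Lower bound

Fix $\delta\in(0,1)$ and use the Gaussian model with $\rho=(1-\delta)\beta$. Then $\Delta\to-\infty$. By Theorem 4.1(a), all but $o_P(k)$ outliers are retained.

Let $e$ be the unit vector along the component of $U$ orthogonal to $v$. Since $U$ is independent of $v$, we have $\langle U,e\rangle=(1+o_P(1))\sqrt d$.

Write the outliers as $\sqrt\rho\,U+\sqrt{1-\rho}\,W_i$. The $W_i$ are independent of $e$, so $\sum_i|\langle W_i,e\rangle|=O_P(k)=o_P(k\sqrt{\beta d})$. Project (7) on $e$ and divide by the number of retained points, which is at most $n$. This gives
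$$
|\bar X_{\rm ret}|\ge\big(\sqrt{1-\delta}-o_P(1)\big)\,\epsilon\sqrt{\beta d}.
$$
Let $\delta\to0$ slowly. For each $n$, fix a value of $U$ at which the conditional failure probability is at most its average. This proves (b).

### D.2 Level of the cosine detector

Put $R=\sqrt d+d^{1/4}$, $G_{ij}=\sqrt d\langle\hat X_i,\hat Y_j\rangle$ and $2\lambda=2-2t/\sqrt d$. Up to a positive factor, $w_{ij}=G_{ij}-t$ for rows with $0<|X_i|\le R$. Other rows are always removed.

Given $X_i\neq0$, the variable $G=G_{ij}$ has the log-concave density proportional to $(1-s^2/d)_+^{(d-3)/2}$. Let $\theta(s)=\Pr(G\ge s)$. For $1\ll s\ll\sqrt d$, the logarithmic derivative of the density is $-(1+o(1))s$. So the hazard rate, which is increasing, is $(1+o(1))s$ in this range, and $-\log\theta(s)\sim s^2/2$.

Put $\tau=\sqrt{2\log n}$ and define $t_a$ by $\theta(t_a)=a/n$. For fixed $a<a'$ we obtain
$$
t_a\sim\tau,\qquad t_a-t_{a'}\sim\frac{\log(a'/a)}\tau,\qquad \mathbb E(G-t_1)_+\le\frac{1+o(1)}{n\tau}.
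$$

Take $t=t_D$ for a large constant $D$, and put $a=\log D$. Let $V$ be the optimal value of (2) on clean data, with weights $G_{ij}-t$.

In the graph $\{G_{ij}\ge t_a\}$, all degrees are $\mathrm{Bin}(n,a/n)$. Put mass $1/a$ on each edge, and then delete mass at overloaded vertices. The expected overload of a vertex is at most $1/(2\sqrt a)$. Only $o(n)$ rows have norm above $R$ in expectation. Hence
$$
\mathbb EV\ge n\big(1-a^{-1/2}-o(1)\big)(t_a-t_D).
$$
On the other hand,
$$
\mathbb EV\le n(1-\alpha)(t_1-t_D)+n^2\,\mathbb E(G-t_1)_+ .
$$
Comparing the two gives $\limsup\alpha\le a^{-1/2}+(1+\log a)/a$, which tends to $0$ as $D\to\infty$.

Let $z=\sqrt{2\log(1/\epsilon)}$. We now let $D\to\infty$ so slowly that $\alpha\to0$, $t\sim\tau$ and $\log D\le z$.

### D.3 Retained outliers

Condition on the outliers $x_i$, and consider only those with $0<|x_i|\le R$. For a set $I$ of them, put $v_I=\sum_{i\in I}\hat x_i$. We claim that, with probability $1-o(1)$ uniformly in the outliers, every set $I$ of retained outliers satisfies
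$$
t\,|v_I|\le|I|z+4k\sqrt z.\tag{8}
$$

Fix $I$ with $v_I\ne0$. Put $s=|I|$ and $F_j=\sqrt d\langle\hat Y_j,\hat v_I\rangle$. We have $\mathbb Ee^{zF_j}\le e^{z^2/2}=1/\epsilon$ and $\binom ns\le e^k\epsilon^{-s}$. So, except with probability $e^{k-zk}$,
$$
\sum_{j\in J}F_j\le sz+k\quad\text{for every set }J\text{ of }s\text{ columns}.\tag{9}
$$

For $i\in I$, let $\kappa_i=\langle\hat x_i,\hat v_I\rangle$, so that $\sum_I\kappa_i=|v_I|$. Given $G_{ij}$, the variable $F_j-\kappa_iG_{ij}$ is a coordinate of a uniform point on a sphere in $\mathbb R^{d-1}$ of radius at most $\sqrt d$. Its moment generating function at $-\sqrt z$ is thus at most $e^z$.

Since $\sqrt z=o(t)$, the hazard rate bound gives $\mathbb E[e^{\sqrt z(G-t)}\mid G\ge t]\le2$ for large $n$. Therefore
$$
\mathbb E\big[\mathbf 1\{G_{ij}\ge t\}e^{-\sqrt zF_j}\big]\le\frac{2D}n\,e^{z-\sqrt z\,\kappa_it}.
$$

If $I$ is retained, some injection $\sigma$ has $G_{i\sigma(i)}\ge t$ for all $i\in I$. There are at most $n^s$ injections, and distinct columns are independent. By Markov's inequality, the probability that $I$ is retained and (9) holds is at most
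$$
(2De^z)^k\exp\big(\sqrt z\,(sz+k-t|v_I|)\big).
$$
If $I$ violates (8), this is at most $(2e^{\sqrt z-2z})^k$. Since $z\to\infty$, a union bound over the at most $2^k$ sets $I$ proves the claim.

As $z/t\sim\sqrt\beta$, inequality (8) reads
$$
|v_I|\le\sqrt\beta\,(|I|+o(k)).\tag{10}
$$
The sum of the retained outliers is $R$ times a convex combination of such vectors $v_I$. Its norm is thus at most $(1+o(1))k\sqrt{\beta d}$.

In the Gaussian model, $\langle\hat X_i,\hat U\rangle=\sqrt\rho+O_P(d^{-1/2})$, and $d^{-1/2}=o(\sqrt\beta)$. So all but $o_P(k)$ outliers have $\langle\hat X_i,\hat U\rangle\ge\sqrt\rho-o(\sqrt\beta)$. Apply (10) to the retained ones among these. If $\liminf\rho/\beta>1$, their number must be $o_P(k)$. This proves the claim about power.

### D.4 Retained inliers

Condition on the tie-breaking variables. Negating all inliers and reference points negates $v$, so $\mathbb Ev=0$.

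By Lemma A.1, resampling one inlier or one reference point adds or deletes at most four terms of $v$, each of norm at most $R$. The Efron–Stein inequality gives $\mathbb E|v|^2=O(nd)$. Since $n\epsilon^2\beta\to\infty$, we get $|v|=o_P(k\sqrt{\beta d})$.

Finally, Lemma A.1 shows that the expected number of retained points is at least $n(1-\alpha)-k$. So their number is $n(1-o_P(1))$, and (7) yields (a). ∎

## Appendix E. Proof of Theorem 4.4

We first subsample the reference measure, so that the hash in Proposition A.3 has small entropy. Fix $\delta\in[\sqrt\epsilon,1)$ and put $L=\lceil4\delta^{-2}\log(1/\epsilon)\rceil$. Replace the column caps by independent variables
$$
b'_j=L^{-1}\,\mathrm{Poisson}\big((1-\delta)Lb_j\big).
$$

**Lemma E.1.** *The subsampled detector has level at most $\alpha+\delta+\epsilon^2$. Its power is at least $\mathrm{Pow}(Q,k)-\epsilon$ for every $Q$.*

The proof is in Appendix F. Apply Proposition A.3 to the subsampled detector with $Q=Q_U$, and average over $U$. Since $\mathbb E[q_B(U)\mid\mathcal F]=p_B$, the original average power is at most $\alpha+2\delta+2\epsilon+A$, where
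$$
A=\mathbb E\sum_Bq_B(U)\ell_B(U),\qquad A_0:=\mathbb E\sum_Bp_B\ell_B(U)\le\epsilon/\delta\le\sqrt\epsilon.
$$

By integrality of the transportation polytope, the entries of $h(X)$ are multiples of $1/L$. If $m'$ columns have positive cap, then $h$ takes at most $(m'+1)^L$ values, and $\mathbb Em'\le Ln$. Since $\mathcal F$ is independent of $(U,X)$, the hypothesis gives
$$
I(U;h(X)\mid\mathcal F)\le\eta L\log(Ln+1)\le C\eta\,\delta^{-2}\log(1/\epsilon)\log n.
$$

Given $\mathcal F$, toss a coin with success probability $\ell_{h(X)}(U)$. Its overall success probability is $A$ under the joint law of $(U,h(X))$. It is $A_0$ when these two variables are made conditionally independent. Data processing for relative entropy yields
$$
I(U;h(X)\mid\mathcal F)\ge\tfrac12A\log(1/\epsilon)-\log2.
$$
Thus $A\le C\eta\,\delta^{-2}\log n+2/\log(1/\epsilon)$. Choose $\delta=\max\{\sqrt\epsilon,(\eta\log n)^{1/3}\}$. If this is at least $1$, the theorem is trivial. ∎

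## Appendix F. Proof of auxiliary lemmas

We use the flow decomposition theorem (Ahuja et al., 1993). Given plans $\pi,\pi'$, orient the edge $ij$ from row to column if $\pi'_{ij}>\pi_{ij}$, and from column to row if $\pi'_{ij}<\pi_{ij}$. Then $\pi'-\pi$ is a sum of *pieces* $\gamma$. Each piece is a constant flow along a directed simple cycle, or along a directed simple path from a vertex of net outflow to a vertex of net inflow.

Every entry, row sum and column sum of $\pi+\gamma$ and of $\pi'-\gamma$ lies between the corresponding quantities for $\pi$ and $\pi'$. By our assumption on $\xi$, no piece has value zero.

### F.1 Proof of Lemma A.1

If $\pi\neq\pi'$ were both optimal, then $\pi+\gamma$ and $\pi'-\gamma$ would both be feasible. This forces $\gamma$ to have value zero, so the optimum is unique.

Now let $\pi$ and $\pi'$ be optimal before and after some caps are raised. For every piece, $\pi'-\gamma$ is feasible for the new problem, so $\gamma$ has positive value. Hence $\pi+\gamma$ is infeasible for the old problem, and it violates one of the caps that were raised.

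In case 1, every piece must be a path starting at $z$. In case 2, every piece contains an edge leaving $z$, so no path ends at $z$. In case 3, every piece is a path ending at the given column, and it changes at most one row sum. The three claims follow. ∎

### F.2 Proof of Lemma A.2

Let $\pi$ be the optimal plan for $T\cup G$. It remains optimal if a single row $g$ is replaced by $g^*$. Indeed, $g^*$ receives $B_g$, and the other rows then solve the same problem as before, with column caps $b-B_g$.

Let $\tilde g$ be the row $g^*$ with entry caps $B_g$, and let $\tilde G=\{\tilde g:g\in G\}$. We claim that $\pi$ is optimal for $T\cup\tilde G$.

Otherwise, let $\pi'$ be the optimum, and take a piece $\gamma$ of $\pi'-\pi$ with positive value. Because of the entry caps, no edge of $\gamma$ leaves a row of $\tilde G$. So $\gamma$ meets at most one such row, at its end. Then $\pi+\gamma$ improves on $\pi$ in a problem in which at most one row has been replaced. This is a contradiction.

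Now add the rows of $O$ to $T\cup\tilde G$. By Lemma A.1(1), no row of $\tilde G$ gains mass, and together they lose at most $|O|$. By parts 1 and 2 of that lemma, the mass that $\tilde g$ retains in $T\cup\tilde G\cup O$ is at most
$$
|B(\tilde g\mid T\cup O)|\le|B(g^*\mid T\cup O)|.
$$
So $\tilde g$ loses at least $(|B_g|-|B(g^*\mid T\cup O)|)_+$. Summing over $g$ completes the proof. ∎

### F.3 Proof of Lemma E.1

Condition on the wild sample and the original detector, and let $\pi$ be the optimal plan. Replace each entry $\pi_{ij}$ by $\tilde\pi_{ij}=L^{-1}\mathrm{Poisson}((1-\delta)L\pi_{ij})$, independently. Do the same for the unused capacity of each column. The resulting column totals, including unused capacity, have the law of $b'$ whatever the wild sample is. We use them as $b'$.

Let $\tilde r_i=\sum_j\tilde\pi_{ij}$. Give row $i$ the cap $\tilde r_i$ if $r_i=1$, and the cap $\max\{1,\tilde r_i\}$ otherwise. Every constraint that is tight at $\pi$, including nonnegativity, is then tight at $\tilde\pi$. So every feasible direction at $\tilde\pi$ is feasible at $\pi$, and $\tilde\pi$ is optimal for the new caps.

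Put $E=\sum_i(\tilde r_i-1)_+$ and $s=-\log(1-\delta)\ge\delta+\delta^2/2$. The inequality $x_+\le e^{sx}/s$, applied to $x=L\tilde r_i-L$, gives
$$
\mathbb E(\tilde r_i-1)_+\le\frac{e^{\delta L-sL}}{sL}\le e^{-\delta^2L/2}\le\epsilon^2.
$$
Hence $\mathbb EE\le n\epsilon^2$.

We restore the row caps to $1$ in two steps, using Lemma A.1(1). First lower the caps that exceed $1$. This changes the retained mass of any set of rows by at most $E$. Then raise the caps that are below $1$, all of which belong to rows with $r_i=1$. This does not decrease the total retained mass, and no row with $r_i<1$ gains.

Let $r'_i$ be the final retained masses. For every set $O$ of rows,
$$
\sum_ir'_i\ge\sum_i\tilde r_i-E,\qquad
\sum_{i\in O}r'_i\le\sum_{i\in O:\,r_i=1}1+\sum_{i\in O:\,r_i<1}\tilde r_i+E.
$$
Since $\mathbb E\tilde r_i=(1-\delta)r_i$, the first inequality on clean data bounds the level. The second, with $O$ the set of outliers, bounds the loss of power by $n\epsilon^2/k=\epsilon$. ∎
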